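# The Exact Price Of Efficient Conditional Coverage Over Halfspaces And Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction interval that is accurate on average can still fail on a large sub-population. Barber, Candès, Ramdas and Tibshirani (2021) showed how to guarantee coverage $1-\alpha$ on every halfspace or ball of mass at least $\delta$, for every data distribution. Their method needs only $\tilde O(d)$ examples but searches over all groups, and they asked whether it can be made efficient.

We determine exactly how much length efficiency costs. Suppose there are $n=d^\kappa$ examples, where $j<\kappa<j+1$ for an integer $j\ge1$. For location models with independent features, we give a polynomial-time procedure with distribution-free coverage whose length approaches an explicit constant $\Lambda_j$. We prove that no efficient statistical query procedure does better. The optimal length is therefore a staircase in $\kappa$, and it is the same for Gaussian, Boolean and all other regular product features. Below $d^2$ examples, it equals the length of the trivial method that covers *all* measurable groups. The lower bound also holds for every log-concave feature law and every response law.

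## 1 Introduction

Conformal prediction turns any fitted model into prediction sets that contain the response with probability $1-\alpha$. This probability is an average over the population. A patient who receives such an interval would also like it to be reliable among similar patients, and there are many reasonable meanings of "similar".

One solution is to require coverage on every large group of a simple geometric shape. This is statistically cheap, because halfspaces and balls have VC dimension $d+1$. However, a procedure must then rule out a badly covered group in any of exponentially many directions.

In this work, we ask how short the prediction sets can be when that check must be efficient. We find the answer, including the leading constant, at every non-integer sample size exponent $\kappa>1$.

### 1.1 Background

Distribution-free coverage conditional on the exact feature vector forces infinite expected length (Vovk, 2012; Lei and Wasserman, 2014). Barber et al. (2021) studied two relaxations.

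**All groups:** Marginal coverage $1-\alpha\delta$ implies coverage $1-\alpha$ on every set of mass at least $\delta$. Their Theorem 2 shows that, up to a simple randomization, this *trivial method* is optimal when all measurable groups must be covered.

**Restricted groups:** For a class of groups, their procedure takes the largest residual quantile over all large groups containing the query point. In location models with symmetric unimodal noise, it approaches the oracle length once $n$ exceeds the VC dimension by logarithmic factors. In Section 4.1 of their paper, they leave open whether this maximum can be computed or approximated efficiently, and they name Euclidean balls as a promising case.

### 1.2 Our Results

Fix $\alpha,\delta\in(0,1)$, and let $n=\lceil d^\kappa\rceil$ with $j<\kappa<j+1$. The benchmark $\Lambda_j$ is given in Definition 2.5.

**Upper bound:** We give a polynomial-time procedure that covers all halfspaces and balls under every distribution. In location models with independent features of unknown marginals, its length is at most $\Lambda_j+\epsilon$ (Theorem 4.1).

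**Lower bound:** Every valid procedure that makes polynomially many statistical queries at sample size $n$ has length at least $\Lambda_j-o(1)$ in these models (Theorem 4.2). This holds for halfspaces alone and for balls alone. The theorem also applies to log-concave features and arbitrary responses.

**The staircase:** The first step $\Lambda_1$ is exactly the length of the trivial method. For small $\delta$, step $j$ amounts to running the trivial method as though groups were $1/\omega_j$ times larger. Here $\omega_j$ is the weight of the largest node of the $j$-point Gauss–Hermite rule. With Gaussian noise, no step reaches the oracle length (Proposition 2.7).

| Exponent $\kappa$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $(4,5)$ | $(5,6)$ |
|---|---|---|---|---|---|
| Optimal length | $\Lambda_1$ | $\Lambda_2$ | $\Lambda_3$ | $\Lambda_4$ | $\Lambda_5$ |
| Gain $1/\omega_j$ | 1 | 2 | 6 | 21.8 | 88.8 |

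**Organization:** Section 2 defines the problem and the benchmark. Section 3 gives a test that controls all groups at once. Section 4 builds prediction sets from this test and states the matching lower bound. Section 5 discusses limitations. Full proofs are in the appendices.

### 1.3 Technical Overview

With slightly more than $d^j$ examples, a spectral test can verify $2j$ moments of every projection of the features, separately in each range of residuals. If those moments are Gaussian, they confine the mass of a half-line to an interval $[L_j,U_j]$. The mass may still vary within this interval from one residual range to another. So a halfspace can behave like a selection rule that *sees the response*, with selection probabilities in $[L_j,U_j]$. The benchmark $\Lambda_j$ is the shortest length that withstands all such rules.

Two further ideas make the answer independent of the feature law.

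For the upper bound, we condition on the few large coordinates of a group. This produces a mixture of intervals $[L_j,U_j]$ at different thresholds, which could in principle be worse than any single interval. We show that it never is. Stopping a Brownian motion proves that $U_j$ is concave and $L_j$ is convex as functions of Gaussian mass.

For the lower bound, we plant the worst selection rule along a random Gaussian direction. Given the features of a few examples, their projections are exactly Gaussian, with covariance close to the identity. A Taylor expansion in this covariance gives the sharp exponent without any Fourier analysis of the feature law.

### 1.4 Related Works

Efficient conditional guarantees are known for explicitly listed groups (Jung et al., 2023) and for finite-dimensional linear classes of reweightings (Gibbs et al., 2025). Kiyani et al. (2024) optimize length under such constraints. Cauchois et al. (2021) use coverage on the worst slab as a diagnostic. We know of no earlier work that determines the optimal length of efficient procedures for halfspaces or balls.

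Moment tests for halfspaces come from testable learning (Rubinfeld and Vasilyan, 2023; Gollakota et al., 2023), where accuracy $\epsilon$ costs $d^{\mathrm{poly}(1/\epsilon)}$ examples. Lemma 3.2 is the critical index argument of Servedio (2007), as used by Diakonikolas et al. (2010) and Gopalan et al. (2010). Extremal tail masses under moment constraints are the subject of Chebyshev–Markov–Stieltjes theory (Karlin and Studden, 1966).

Hiding a moment-matched law along a random direction is due to Diakonikolas et al. (2017). Klivans et al. (2024) use it against testers for distribution shift. Our use of tensor powers to bound queries follows Brennan et al. (2021). Bounded response-dependent selection appears as a modelling assumption in sensitivity analysis (Tan, 2006; Jin et al., 2023). Here it arises from computation alone.

## 2 Preliminaries

### 2.1 Mathematical Notations

Let $G\sim N(0,1)$, with density $\varphi$ and tail function $\bar\Phi$. For $u\in[0,1]$, put $t_u=\bar\Phi^{-1}(u)\in[-\infty,\infty]$. We write $|x|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm. Empirical probabilities and means are $\hat P$ and $\hat{\mathbb E}$.

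Halfspaces and balls are closed. Asymptotic statements refer to $d\to\infty$ with the other parameters fixed. Running time counts arithmetic operations.

### 2.2 Conditional Coverage And Computational Models

**Definition 2.1 (Valid Procedure).** A procedure receives $n$ i.i.d. examples from a law $P$ on $\mathbb R^d\times\mathbb R$ and returns possibly random sets $\hat C(x)\subseteq\mathbb R$. It is *valid* for a class of groups if, for every $P$ and every group $H$ with $P(X\in H)\ge\delta$,
$$\Pr\{Y\notin\hat C(X)\mid X\in H\}\le\alpha .$$
The probability is over the examples, the internal randomness and a fresh pair $(X,Y)\sim P$.

The *miss function* under $P$ is $m(x,y)=\Pr\{y\notin\hat C(x)\}$. The expected length is
$$\mathrm{len}(m)=\mathbb E\int(1-m(X,y))\,dy .$$

**Definition 2.2 (Statistical Query Procedure).** Given $\phi:\mathbb R^d\times\mathbb R\to[0,1]$ with mean $p$ under $P$, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$ (Feldman et al., 2017). An *efficient SQ procedure* decides whether $y\in\hat C(x)$ using $d^{O(1)}$ adaptive queries, which may depend on $(x,y)$. Validity must hold for every legal oracle. Its miss function is evaluated with exact answers.

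**Definition 2.3 (Feature Laws).** A sequence of laws of $X\in\mathbb R^d$ is:

1. a *regular product* if the coordinates are independent and nonconstant, have finite moments, and satisfy $\|p(X_i)\|_q\le K_{k,q}\|p(X_i)\|_2$ for all $k,q$ and all univariate polynomials $p$ of degree at most $k$, with constants independent of $i$ and $d$;
2. *nearly orthogonal* if, after an invertible affine map, independent copies $X,X'$ satisfy $\big\||X|^2-d\big\|_q+\|\langle X,X'\rangle\|_q\le d^{1/2+o(1)}$ for every fixed $q$.

For example, i.i.d. coordinates from any fixed nondegenerate law with finite moments form a regular product, because norms on a finite-dimensional space are equivalent. Regular products and full-dimensional log-concave laws are nearly orthogonal (Corollary E.5).

**Definition 2.4 (Location Model).** In a location model, $Y=\mu(X)+\xi$, where $\xi$ is independent of $X$, has a fixed density, and satisfies $\mathbb E|\xi|<\infty$. As in split conformal prediction, the procedure is given an efficiently computable estimate $\hat\mu$. We call it *consistent* if $\mathbb E|\hat\mu(X)-\mu(X)|\to0$.

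These assumptions concern length only. Coverage is always required for all $P$.

### 2.3 The Benchmark

Let $\mathcal N_j$ be the set of laws on $\mathbb R$ whose first $2j-1$ moments equal those of $G$ and whose $2j$-th moment is at most that of $G$. For $u\in(0,1)$, define
$$U_j(u)=\sup_{\nu\in\mathcal N_j}\nu[t_u,\infty),\qquad L_j(u)=\inf_{\nu\in\mathcal N_j}\nu(t_u,\infty)=1-U_j(1-u).$$
At $u\in\{0,1\}$, set both equal to $u$. Both functions are nondecreasing, and $L_j(u)\le u\le U_j(u)$.

**Definition 2.5 (Benchmark).** A *selection of order $j$* is a function $w(x,y)$ whose values all lie in $[L_j(u),U_j(u)]$ for a single $u\in[0,1]$. For $m$ with values in $[0,1]$, let
$$R_j(m)=\sup\Big\{\frac{\mathbb E_P[wm]}{\mathbb E_P w}: w\text{ is a selection of order }j,\ \mathbb E_Pw\ge\delta\Big\},$$
$$\Lambda_j(\alpha,\delta)=\inf\{\mathrm{len}(m):R_j(m)\le\alpha\}.$$
The *oracle length* is $\Lambda_\infty(\alpha)=\inf\{\mathrm{len}(m):\mathbb E_Pm\le\alpha\}$.

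In a location model, these lengths depend on $P$ only through the law of $\xi$ (Lemma A.2).

**Lemma 2.6 (Concavity).** On $[0,1]$, the function $U_j$ is continuous and concave, and $L_j$ is continuous and convex.

**Proposition 2.7 (Shape Of The Staircase).**

(a) The first step equals the bound of Barber et al. for all measurable groups:
$$\Lambda_1(\alpha,\delta)=\inf_{c\in[0,1]}\frac{1-\alpha}{1-c\alpha}\,\Lambda_\infty(c\alpha\delta).$$

(b) For every $\epsilon\in(0,1)$ and all $\delta\le\delta_0(j,\epsilon)$,
$$\Lambda_1(\alpha,\delta/\omega_j)\le\Lambda_j(\alpha,\delta)\le\Lambda_1(\alpha,(1-\epsilon)\delta/\omega_j).$$

(c) As $j\to\infty$, $\Lambda_j(\alpha,\delta)$ decreases to $\Lambda_\infty(\alpha)$. In a location model with Gaussian noise, $\Lambda_j(\alpha,\delta)>\Lambda_\infty(\alpha)$ for every $j$.

Both statements are proved in Appendix A.

## 3 Certifying All Groups At Once

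### 3.1 Algorithm Overview

The input consists of $n$ points of $\mathbb R^d$, each labelled by a *cell* $c\in[M]$. In Section 4, cells will be ranges of residuals. Let $\hat\pi_c$ be the frequency of cell $c$, and let $\hat Q=\bigotimes_i\hat Q_i$ be the product of the empirical coordinate marginals.

For $S\subseteq[d]$, define two families:

- $\mathcal A_S$ consists of the sets $\{x: a_0+\sum_{i\in S}(a_ix_i^2+b_ix_i)\ge0\}$.
- $\mathcal P_S$ consists of the polynomials of degree at most $j$ in the variables $(x_i)_{i\notin S}$ and the extra variable $\sum_{i\notin S}x_i^2$. Its dimension is at most $(d+2)^j$.

The test checks that the coordinates in $S$, the cell, and the low moments of the other coordinates look independent.

> **Algorithm 1: Certify**$(j,B,s,\gamma)$
>
> 1. If $j=1$, accept.
> 2. Reject if, for some $i$, an orthonormal polynomial of $\hat Q_i$ of degree 1 or 2 has $L^{2j}(\hat Q_i)$ norm greater than $B$.
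> 3. For all $|S|\le s$, $A\in\mathcal A_S$ and $c\in[M]$, reject unless
> $$\Big|\hat{\mathbb E}[\mathbf 1_A\mathbf 1_c\,p^2]-\hat\pi_c\,\hat Q(A)\,\mathbb E_{\hat Q}p^2\Big|\le\gamma\,\mathbb E_{\hat Q}p^2\quad\text{for all }p\in\mathcal P_S.\tag{1}$$
> 4. Accept.

### 3.2 Performance Analysis

**Theorem 3.1.** For all $j,B,M$ and $\zeta\in(0,1)$, there are constants $s,\gamma$ for which Algorithm 1 runs in time $\mathrm{poly}(n,d)$ and has the following properties.

*Soundness.* On any accepted input, for every halfspace or ball $H$ there is $u\in[0,1]$ such that
$$\hat\pi_cL_j(u)-\zeta\le\hat P(H\cap c)\le\hat\pi_cU_j(u)+\zeta\quad\text{for all }c.\tag{2}$$

*Completeness.* Suppose the input is an i.i.d. sample of size $\lceil d^\kappa\rceil$, where $\kappa>j$, with regular product features. Suppose the cell agrees, with probability $1-o(1)$, with a label independent of $X$. If $B$ exceeds a constant depending only on $j$ and the regularity constants, the algorithm accepts with probability $1-o(1)$.

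For soundness, we write a group as a threshold of a sum of coordinate functions. After removing a bounded number of terms, the remaining sum is either negligible or has nearly Gaussian moments.

**Lemma 3.2 (Regularity).** Let $h_1,\dots,h_d$ be independent centered random variables with standard deviations $\sigma_1\ge\dots\ge\sigma_d$ and $\|h_i\|_4\le2B\sigma_i$. Put $\sigma_{>k}^2=\sum_{i>k}\sigma_i^2$. For $\eta,\tau\in(0,1)$, there is $s=s(B,\eta,\tau)$ such that some $k\le s$ satisfies one of the following:

1. $\sigma_{>k}=0$;
2. $0<\sigma_{k+1}\le\tau\sigma_{>k}$;
3. $\sigma_{>k}>0$ and $\Pr\{|\sum_{i\le k}h_i-t|\le\sigma_{>k}/\eta\}\le\eta$ for every $t$.

In case 2, each value of the removed terms gives a different threshold, and Lemma 2.6 combines the resulting bounds. The proofs are in Appendix B.

## 4 Application: Optimal Prediction Sets

### 4.1 Algorithm And Performance Analysis

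Fix an integer $B>1/\alpha$ and put $\eta=\delta(1-\delta)/(7B)$. Divide $[-B,B)$ into cells of length $1/B$, and treat its complement as one outer cell. This gives $M=2B^2+1$ cells.

For $m\in[0,1]^M$ and a law $\pi$ on cells, write $R_j(m;\pi)$ for the quantity in Definition 2.5. Fix a finite $\eta$-net, in $\ell_1$, of the laws on cells. For each net point $\bar\pi$, store a solution, if one exists, of
$$\text{minimize }\ \frac1B\sum_c(1-m_c)\quad\text{subject to}\quad m_{\rm outer}=1,\quad R_j(m;\bar\pi)\le\alpha-\frac1B.\tag{3}$$
This finite table depends only on $\alpha,\delta,j,B$.

> **Algorithm 2: Predict**$(j,B,\hat\mu)$
>
> 1. If $n<C_0d$, where $C_0=C_0(B,\delta)$ is a large constant, return $\mathbb R$.
> 2. Label each example by the cell of its residual $e_i=Y_i-\hat\mu(X_i)$.
> 3. Run Algorithm 1 with accuracy $\zeta=\eta/M$. Look up the solution $m$ of (3) for the net point $\bar\pi$ nearest to $\hat\pi$.
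> 4. If the test accepts and $m$ exists, draw $V\sim\mathrm{Unif}[0,1]$ and return $\hat C(x)=\hat\mu(x)+\bigcup\{c:m_c<V\}$.
> 5. Otherwise return $[\hat\mu(x)-\hat r,\hat\mu(x)+\hat r]$, where $\hat r=4\hat{\mathbb E}|e|/(\alpha\delta)$.

**Theorem 4.1 (Upper Bound).** Algorithm 2 runs in time $\mathrm{poly}(n,d)$. For all $n$, $d$ and $\hat\mu$, it is valid for halfspaces and balls.

Consider a location model with regular product features and consistent $\hat\mu$, and let $n=\lceil d^\kappa\rceil$ with $\kappa>j$. For every $\epsilon>0$ and every sufficiently large constant $B$, the expected length is at most $\Lambda_j(\alpha,\delta)+\epsilon+o(1)$.

The proof is in Appendix C. By (2), every group acts on the cells approximately as a selection of order $j$, and (3) protects against all such selections.

### 4.2 A Matching Lower Bound

**Theorem 4.2 (Lower Bound).** Let $P$ have nearly orthogonal features and an arbitrary conditional law of $Y$. Let $n=\lceil d^\kappa\rceil$ with $\kappa<j+1$. If an efficient SQ procedure is valid for halfspaces, or is valid for balls, then its miss function under $P$ satisfies
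$$R_j(m)\le\alpha+o(1).$$
Its length is therefore at least $\Lambda_j(\alpha+o(1),\delta)$. In a location model, this is $\Lambda_j(\alpha,\delta)-o(1)$.

The procedure may be designed with full knowledge of $P$. The obstacle is that it must also be valid under alternatives that it cannot distinguish from $P$. The first lemma supplies the densities used in those alternatives.

**Lemma 4.3 (Smooth Extremal Densities).** For $u,\eta\in(0,1)$, there are smooth functions $a,b:\mathbb R\to(0,\infty)$, each constant outside a compact set, with the following properties. Both $a\varphi$ and $b\varphi$ are probability densities whose first $2j+1$ moments are Gaussian, and
$$\bar a:=\int_{t_u}^\infty a\varphi\ge U_j(u)-\eta,\qquad \bar b:=\int_{t_u}^\infty b\varphi\le L_j(u)+\eta .$$

Matching the odd moment $2j+1$ costs nothing, which is why the steps occur at integer exponents. The second lemma hides the planted direction.

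**Lemma 4.4 (Hidden Direction).** Let the features satisfy the bounds in Definition 2.3(2), and let $v\sim N(0,I/d)$.

(a) Suppose $g$ and each of its derivatives are bounded, and $\mathbb E[g(G)G^r]=0$ for $0\le r\le2j+1$. For each even $q$, uniformly over $F\in L^2(P)$,
$$\mathbb E_v\big(\mathbb E_P[F\,g(\langle v,X\rangle)]\big)^q\le\|F\|_2^q\;d^{-q(j+1)/2+o(1)}.$$

(b) Suppose $g$ is bounded and measurable, with $\mathbb Eg(G)=0$. Uniformly over $|F|\le1$, we have $\mathbb E_v(\mathbb E_P[F\,g(\langle v,X\rangle)])^2=o(1)$.

All three statements are proved in Appendix D.

## 5 Limitations And Future Directions

Our lower bound is unconditional, but it concerns SQ procedures, whereas Algorithm 2 works directly with examples. The bounds match under the usual identification of $\mathrm{VSTAT}(n)$ with sample size $n$. We do not prove a lower bound against all polynomial-time algorithms.

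The length guarantee assumes independent features and a location model. We do not know whether $\Lambda_j$ is attainable for every log-concave feature law.

Finally, the exponent of the running time grows with $B$, and we do not describe the transitions at integer $\kappa$.

## A Properties Of The Benchmark

**Proof of Lemma 2.6.** Let $u=\lambda u_1+(1-\lambda)u_2$ with $0<u_1<u<u_2<1$. For a standard Brownian motion $(W_r)$, the process
$$\Pr\{W_1\ge t_u\mid W_r\}=\bar\Phi\big((t_u-W_r)/\sqrt{1-r}\big),\qquad 0\le r<1,$$
is a continuous bounded martingale. It starts at $u$ and tends to 0 or 1. Hence it first reaches $\{u_1,u_2\}$ at a time $T<1$. By optional stopping, it reaches $u_1$ with probability $\lambda$.

Take any $\nu_1,\nu_2\in\mathcal N_j$. If $u_i$ is reached, draw an independent $Z_i\sim\nu_i$ and set
$$Z=W_T+\sqrt{1-T}\,Z_i .$$
Replacing $Z_i$ by an independent standard Gaussian would give the law of $W_1$. Expanding $Z^r$ conditionally on the stopped path therefore shows that the law of $Z$ lies in $\mathcal N_j$.

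Moreover, $Z\ge t_u$ exactly when $Z_i\ge t_{u_i}$. Taking suprema gives $U_j(u)\ge\lambda U_j(u_1)+(1-\lambda)U_j(u_2)$.

So $U_j$ is concave, and hence continuous, on $(0,1)$. Continuity at 0 follows from Chebyshev's bound $U_j(u)\le t_u^{-2}$ for $u<1/2$. Continuity at 1 follows from $u\le U_j(u)\le1$. Reflection gives the claims for $L_j$. ∎

One consequence will be used twice:
$$w\text{ is a selection and }\lambda\in[0,1]\quad\Longrightarrow\quad(1-\lambda)w+\lambda\text{ is a selection.}\tag{4}$$
Indeed, if $w$ has parameter $u$, then the parameter $(1-\lambda)u+\lambda$ works.

**Lemma A.1 (Approximate Moments).** The set $\mathcal N_j$ is weakly compact. For $u,\eta\in(0,1)$, there is $\beta>0$ such that every law $\nu$ whose first $2j$ moments are within $\beta$ of Gaussian satisfies $\nu[t_u,\infty)\le U_j(u)+\eta$ and $\nu(t_u,\infty)\ge L_j(u)-\eta$.

*Proof.* A sequence with bounded $2j$-th moments has a weakly convergent subsequence. Its lower moments converge by uniform integrability, and the $2j$-th moment can only drop in the limit. This proves compactness. It also shows that a sequence of counterexamples with $\beta\to0$ has a limit point in $\mathcal N_j$, which contradicts the portmanteau theorem. ∎

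**Lemma A.2 (Basic Properties).**

(a) $\Lambda_j$ and $\Lambda_\infty$ are continuous in $\alpha\in(0,1)$. Also, $|R_j(m)-R_j(m')|\le\mathbb E|m-m'|/\delta$.

(b) In a location model, both $m$ and $w$ in Definition 2.5 may be restricted to functions of $\xi$.

(c) Let $\pi,\pi'$ be laws on cells with $\|\pi-\pi'\|_1\le\eta$, and suppose $R_j(m;\pi)\le\alpha'\le1$. If $w$ is within $\eta$ of a selection in $L^1(\pi')$ and $\mathbb E_{\pi'}w\ge\delta-\eta$, then
$$\mathbb E_{\pi'}[w(m-\alpha')]\le5\eta/(1-\delta).$$
In particular, $R_j(m;\pi')\le\alpha'+5\eta/(\delta(1-\delta))$.

*Proof.* (a) The functional $R_j$ is convex and length is affine, so the optimal lengths are convex in $\alpha$. They are finite, because a bounded interval with miss probability at most $\alpha\delta$ is feasible. Continuity follows. The second claim follows from $w\le1$ and $\mathbb Ew\ge\delta$.

(b) Put $\bar m(e)=\mathbb E\,m(X,\mu(X)+e)$. It has the same length and mean as $m$. For any selection $w$, the function $\bar w=\mathbb E[w\mid\xi]$ is a selection with the same mean, and $\mathbb E[w\bar m]=\mathbb E[\bar w\bar m]=\mathbb E[\bar wm]$. Thus $R_j(\bar m)\le R_j(m)$, and $R_j(\bar m)$ is determined by selections that depend only on $\xi$.

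(c) Let $w_0$ be the nearby selection, so that $\mathbb E_\pi w_0\ge\delta-3\eta$. Put $\lambda=3\eta/(1-\delta)$. The claim is trivial if $\lambda>1$. Otherwise, by (4), $w_1=(1-\lambda)w_0+\lambda$ is a selection with $\mathbb E_\pi w_1\ge\delta$. Hence $\mathbb E_\pi[w_1(m-\alpha')]\le0$. Replacing $w_1$ by $w_0$, then $\pi$ by $\pi'$, and then $w_0$ by $w$ costs at most $\lambda+2\eta$. ∎

**Proof of Proposition 2.7.**

(a) The point mass at 0 lies in $\mathcal N_1$, so $[L_1(1/2),U_1(1/2)]=[0,1]$. The worst selection then picks the top $\delta$ fraction of the values of $m$, which gives
$$R_1(m)=\min_{\lambda\in[0,1]}\big\{\lambda+\mathbb E(m-\lambda)_+/\delta\big\}.$$
Suppose this is at most $\alpha$, with minimizer $\lambda\le\alpha$. Define $c\in[0,1]$ by $c\alpha=(\alpha-\lambda)/(1-\lambda)$, so that $1-\lambda=(1-\alpha)/(1-c\alpha)$.

The function $m'=(m-\lambda)_+/(1-\lambda)$ satisfies $\mathbb Em'\le c\alpha\delta$ and $1-m\ge(1-\lambda)(1-m')$. This proves the lower bound on $\Lambda_1$. Conversely, any $m'$ with $\mathbb Em'\le c\alpha\delta$ gives the feasible function $\lambda+(1-\lambda)m'$, whose length is $(1-\lambda)\mathrm{len}(m')$.

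(b) The $j$-point Gauss–Hermite rule is supported on the zeros of the Hermite polynomial $He_j$ and matches $2j-1$ Gaussian moments. It integrates $He_j^2$ to zero, so its $2j$-th moment is smaller than Gaussian. It therefore lies in $\mathcal N_j$.

Let $z=t_{u_0}$ be its largest node. Then $L_j(u_0)=0$ and $U_j(u_0)\ge\omega_j$. So $\omega_jw$ is a selection of order $j$ for every $w$ with values in $[0,1]$. This proves the first inequality whenever $\delta<\omega_j$.

Let $\ell$ be the polynomial of degree $j-1$ that equals 1 at $z$ and vanishes at the other nodes. Then $\ell\ge1$ on $[z,\infty)$. Every $\nu\in\mathcal N_j$ satisfies
$$\int\ell^2\,d\nu=\omega_j,\qquad\int(x-t)\ell(x)^2\,d\nu(x)=(z-t)\omega_j .$$
The first identity gives $U_j(u_0)=\omega_j$. The second gives $\nu(t,\infty)>0$ for $t<z$. By compactness and lower semicontinuity, $L_j(u)>0$ for all $u>u_0$.

Choose $u_1>u_0$ with $U_j(u_1)\le\omega_j/(1-\epsilon)$. Take $\delta$ small enough that $\delta':=(1-\epsilon)\delta/\omega_j\le L_j(u_1)$. Let $w$ be a selection with parameter $u$ and mean at least $\delta$.

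- If $u\le u_1$, then $(1-\epsilon)w/\omega_j$ takes values in $[0,1]$ and has mean at least $\delta'$.
- If $u>u_1$, then $w$ itself has both properties.

So $R_j$ at mass $\delta$ is at most $R_1$ at mass $\delta'$. This proves the second inequality.

(c) The sets $\mathcal N_j$ are nested, and the method of moments gives $U_j(u)\downarrow u$. By Dini's theorem, $e_j:=\sup_u(U_j(u)-L_j(u))\to0$. Since $\mathbb Em\le R_j(m)\le\mathbb Em+e_j/\delta$, Lemma A.2(a) gives the limit.

Now let $\xi$ have a Gaussian density $f$, and choose $\lambda$ so that $E=\{f<\lambda\}$ has probability $\alpha$. Suppose that feasible functions $m_i$ of $\xi$ have lengths tending to $\Lambda_\infty(\alpha)\le\mathrm{len}(\mathbf 1_E)$. Then
$$\int|m_i-\mathbf 1_E|\,|f-\lambda|=\mathbb Em_i-\alpha+\lambda\big(\mathrm{len}(m_i)-\mathrm{len}(\mathbf 1_E)\big)\le o(1).$$
Thus $\mathbb E|m_i-\mathbf 1_E|\to0$, and so $R_j(\mathbf 1_E)\le\alpha$.

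On the other hand, $U_j(1-u_0)=1$, so concavity gives $U_j(\delta)>\delta$. The selection equal to $U_j(\delta)$ on $E$ and to $\delta$ elsewhere shows that $R_j(\mathbf 1_E)>\alpha$, a contradiction. ∎

## B Analysis Of Algorithm 1

**Proof of Lemma 3.2.** Suppose cases 1 and 2 fail for every $k\le s$. Then $\sigma_{k+1}>\tau\sigma_{>k}>0$, and so $\sigma_{>k+1}^2\le(1-\tau^2)\sigma_{>k}^2$.

For an independent copy $h_i'$, the Paley–Zygmund inequality gives $\Pr\{|h_i-h_i'|>\sigma_i\}\ge(4B)^{-4}$. Hence $h_i$ puts mass at most $1-c_B$ on any interval of length $\sigma_i$, where $c_B>0$.

By Fact E.1, there is $r=r(B,\eta)$ such that $\sum_{i\le r}h_i$ puts mass at most $\eta$ on any interval of length $\sigma_r$. Adding independent terms preserves this bound. For sufficiently large $s\ge r$,
$$\sigma_{>s}\le(1-\tau^2)^{(s-r+1)/2}\sigma_r/\tau\le\eta\sigma_r/2 .$$
So case 3 holds with $k=s$. ∎

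**Proof of Theorem 3.1.** For $j=1$, take $u=1/2$ in (2). Assume from now on that $j\ge2$.

**Running time.** Both $\hat P$ and $\hat Q$ live on the product grid of observed coordinate values. Its projection to $S$ has at most $n^s$ points. Members of $\mathcal A_S$ are halfspaces in at most $2s$ lifted coordinates, so their traces on this grid can be listed in time $n^{O(s^2)}$. For each trace, (1) is a pair of positive semidefiniteness checks on matrices of polynomial size. Their entries are computed by expanding into monomials.

**Soundness.** Choose the constants in the following order.

1. Put $\eta=\zeta/4$.
2. Choose $N$ so that $U_j$ and $L_j$ vary by at most $\eta$ on intervals of length $1/N$.
3. Choose $\beta$ so that Lemma A.1 holds at every $u=l/N$ with $0<l<N$.
4. Choose $\tau$ small in terms of $\beta,j,B$, and take $s$ from Lemma 3.2.
5. Choose $\gamma$ sufficiently small in terms of all these constants.

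Write the group as $H=\{\sum_ih_i(x_i)\ge t\}$, where $h_i$ is $\lambda x_i^2+v_ix_i$ centered under $\hat Q_i$. The coefficient $\lambda$ is common to all coordinates. Step 2 of the algorithm gives $\|h_i\|_{2j}\le2B\sigma_i$.

Apply Lemma 3.2 under $\hat Q$. Let $S$ consist of the $k$ coordinates of largest variance, and put $\sigma=\sigma_{>k}$.

*Case 1.* On the grid, $H$ coincides with a member of $\mathcal A_S$. Taking $p=1$ in (1) gives (2) with $u=\hat Q(H)$.

In the other two cases, set
$$W=\frac1\sigma\sum_{i\notin S}h_i,\qquad T=\frac1\sigma\Big(t-\sum_{i\in S}h_i\Big),$$
so that $H=\{W\ge T\}$. The powers $1,W,\dots,W^j$ lie in $\mathcal P_S$. On the grid, the event that $T$ lies in a given interval is a difference of two nested members of $\mathcal A_S$. Thus (1) holds for such events with $2\gamma$ in place of $\gamma$.

*Case 2.* Under $\hat Q$, the variable $W$ has mean 0 and variance 1. Its cumulant of order $3\le r\le2j$ has absolute value at most
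$$C_{j,B}\sum_{i\notin S}(\sigma_i/\sigma)^r\le C_{j,B}\,\tau .$$
Its first $2j$ moments are therefore within $\beta/2$ of Gaussian.

For $l\in[N]$, let $A_l=\{t_{l/N}\le T<t_{(l-1)/N}\}$. Polarizing (1) gives
$$\hat{\mathbb E}[\mathbf 1_{A_l}\mathbf 1_cW^r]=\hat\pi_c\hat Q(A_l)\,\mathbb E_{\hat Q}W^r+O_{j,B}(\gamma),\qquad0\le r\le2j .$$
Suppose $\hat\pi_c\hat Q(A_l)\ge\sqrt\gamma$. Then the empirical law of $W$ given $A_l\cap c$ has its first $2j$ moments within $\beta$ of Gaussian. On $A_l$, we have $\{W>t_{(l-1)/N}\}\subseteq H\subseteq\{W\ge t_{l/N}\}$. Lemma A.1 and the choice of $N$ give
$$L_j(l/N)-2\eta\le\hat P(H\mid A_l\cap c)\le U_j(l/N)+\eta .$$
For the remaining pairs $(l,c)$, we have $\hat P(A_l\cap c)\le3\sqrt\gamma$.

Now sum over $l$. Up to an error of $2\eta+3N\sqrt\gamma\le\zeta$, the value $\hat P(H\cap c)$ lies between
$$\hat\pi_c\sum_l\hat Q(A_l)L_j(l/N)\quad\text{and}\quad\hat\pi_c\sum_l\hat Q(A_l)U_j(l/N).$$
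By Lemma 2.6 and Jensen's inequality, (2) holds with $u=\sum_l\hat Q(A_l)\,l/N$. This value does not depend on $c$.

*Case 3.* The sets $H$ and $A=\{T\le0\}$ agree unless $|T|\le1/\eta$ or $|W|>1/\eta$. The intersection of cell $c$ with the first event has empirical mass at most $\eta+2\gamma$. Its intersection with the second has mass at most $2\eta^2$, because (1) gives $\hat{\mathbb E}[\mathbf 1_cW^2]\le2$. Therefore
$$|\hat P(H\cap c)-\hat\pi_c\hat Q(A)|\le\eta+2\eta^2+3\gamma\le\zeta,$$
and we take $u=\hat Q(A)$.

**Completeness.** Let $Q=\bigotimes_iQ_i$ be the true feature law. Each estimate below holds with probability $1-o(1)$, uniformly in $S,A,c,p$.

*Step 1: the marginals.* For each $i$, take an orthonormal basis in $L^2(Q_i)$ of the polynomials of degree at most $2j$. Polynomials of norm zero vanish on the support and can be ignored.

Regularity bounds every moment of a product of two basis functions. The Marcinkiewicz–Zygmund inequality, Markov's inequality and a union bound show that all $d$ empirical Gram matrices are within $d^{o(1)}/\sqrt n$ of the identity. This is $o(1/d)$, because $\kappa>2$.

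Gram matrices tensorize over coordinates, so
$$\mathbb E_{\hat Q}p^2=(1+o(1))\,\mathbb E_Qp^2\tag{5}$$
for every $p$ of degree at most $2j$ in each variable. This includes $\mathcal P_S$. Applying (5) to a univariate quadratic and to its $j$-th power shows that Step 2 of the algorithm passes when $B\ge2K_{2,2j}$.

*Step 2: the set probabilities.* Assume for now that the cell is exactly independent of $X$. Fact E.2 and a union bound over $S$ give $\hat P(A\cap c)=\hat\pi_cQ(A)+o(1)$.

Each one-coordinate section of $A$ is an interval or the complement of an interval. Replacing $Q_i$ by $\hat Q_i$ one coordinate at a time, and applying Fact E.2 to intervals, gives $\hat Q(A)=Q(A)+o(1)$. Hence
$$\hat P(A\cap c)=\hat\pi_c\hat Q(A)+o(1).\tag{6}$$

*Step 3: the matrices.* Let $\Psi$ be the vector of an orthonormal basis of $\mathcal P_S$ in $L^2(Q)$. Put $D=(d+2)^j$ and $R=\sqrt{nD}$. Both $R/D$ and $n/R$ are $d^{\Omega(1)}$.

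Fact E.4 gives $\big\||\Psi|^2\big\|_q=O_q(D)$ for every $q$. So all sample points satisfy $|\Psi|^2\le R$, and truncating at this level changes $\mathbb E\Psi\Psi^\top=I$ by $o(1)$.

Condition on the cells and on the coordinates in $S$. The sets $A\cap c$ now select only $n^{O(s)}$ different subsets of the sample, and the vectors $\Psi(X_i)$ are still i.i.d. Apply Fact E.3 to the truncated matrices on each subset. A union bound gives
$$\big|\hat{\mathbb E}[\mathbf 1_A\mathbf 1_cp^2]-\hat P(A\cap c)\,\mathbb E_Qp^2\big|\le o(1)\,\mathbb E_Qp^2 .$$
Together with (5) and (6), this proves (1) with $o(1)$ in place of $\gamma$.

*Step 4: approximate independence.* Let $\mathcal D$ be the event that the cell differs from the independent label. Cauchy–Schwarz and Fact E.4 give
$$\mathbb E[\mathbf 1_{\mathcal D}p^2]\le\sqrt{\Pr(\mathcal D)}\,\|p\|_4^2=o(1)\,\mathbb E_Qp^2.$$
Fact E.3, applied to the truncation of $\mathbf 1_{\mathcal D}\Psi\Psi^\top$, gives the same bound for $\hat{\mathbb E}[\mathbf 1_{\mathcal D}p^2]$. This includes $p=1$. Changing the labels therefore changes the left side of (1) by only $o(1)\mathbb E_Qp^2$. ∎

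## C Analysis Of Algorithm 2

**Proof of Theorem 4.1.** The running time follows from Theorem 3.1.

**Validity.** Fix any $P$. We may assume $n\ge C_0d$. By Fact E.2, the following hold together with probability at least $1-\eta$:

- $|\hat P(H\cap c)-P(H\cap c)|\le\eta/M$ for all groups $H$ and cells $c$;
- $|\hat P(|e|>r)-P(|e|>r)|\le\eta$ for all $r$.

Fix such a sample and a group $H$ with $P(H)\ge\delta$. It suffices to bound the miss probability given $H$ by $\alpha-\eta$.

Suppose Step 4 returns the output. Put $w_c=\hat P(H\mid c)$, with any value on empty cells, and let $\alpha'=\alpha-1/B$. By (2), $w$ is within $\eta$ of a selection in $L^1(\hat\pi)$. Also, $\mathbb E_{\hat\pi}w=\hat P(H)\ge\delta-\eta$. Lemma A.2(c) gives
$$\sum_cP(H\cap c)(m_c-\alpha')\le\frac{5\eta}{1-\delta}+\eta\le\frac{6\eta}{1-\delta}.$$
A residual in cell $c$ is missed with probability $m_c$. The conditional miss probability is therefore at most
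$$\alpha'+\frac{6\eta}{\delta(1-\delta)}=\alpha-\frac1{7B}\le\alpha-\eta .$$

Suppose Step 5 returns the output. Markov's inequality gives $\hat P(|e|>\hat r)\le\alpha\delta/4$. The conditional miss probability is at most $\alpha/4+\eta/\delta\le\alpha-\eta$.

**Length.** By Lemma A.2(a) and (b), there are $\alpha''<\alpha$ and a function $m^*$ of $\xi$ such that $R_j(m^*)\le\alpha''$ and $\mathrm{len}(m^*)\le\Lambda_j(\alpha,\delta)+\epsilon$.

Let $m^B$ equal the Lebesgue average of $m^*$ on each bounded cell, and 1 on the outer cell. Then $\mathrm{len}(m^B)\le\mathrm{len}(m^*)$. By Lebesgue differentiation, $m^B\to m^*$ almost everywhere. Since $\xi$ has a density, $R_j(m^B)\to R_j(m^*)$ as $B\to\infty$.

Now fix a large $B$, and let $\pi$ be the law of the cell of $\xi$. Since $\hat\mu$ is consistent and $\xi$ has a density, the residual and $\xi$ share a cell with probability $1-o(1)$. So, with probability $1-o(1)$, Algorithm 1 accepts and $\|\bar\pi-\pi\|_1\le2\eta$. On this event, Lemma A.2(c) gives
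$$R_j(m^B;\bar\pi)\le R_j(m^B)+\frac{10}{7B}\le\alpha-\frac1B .$$
Thus $m^B$ is feasible in (3), and the output has expected length at most $\Lambda_j(\alpha,\delta)+\epsilon$.

Off this event, the length is at most $2B+2\hat r$. The variables $\hat r$ are uniformly integrable, because $\mathbb E|\xi|<\infty$ and $\hat\mu$ is consistent. The exceptional event therefore contributes $o(1)$. ∎

## D Analysis Of The Lower Bound

**Proof of Lemma 4.3.** By reflection, it suffices to construct $a$. Take $\nu\in\mathcal N_j$ with $\nu[t_u,\infty)\ge U_j(u)-\eta/4$. Let $\Delta\ge0$ be the deficit in its $2j$-th moment. Modify it in three steps.

1. Condition $\nu$ on a large compact interval. The first $2j$ moments and the tail mass change arbitrarily little. Let $e$ be the resulting moment of order $2j+1$.
2. For a much larger $J$, add mass $\Delta/(2J^{2j})$ at each of $\pm J$. Add mass $|e|/J^{2j+1}$ at $-\mathrm{sign}(e)J$, and renormalize. As $J\to\infty$, this corrects the moments of orders $2j$ and $2j+1$, while its other effects vanish.
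3. Convolve with a smooth density supported on a short interval $[0,r]$. This cannot decrease the mass of $[t_u,\infty)$.

We obtain a smooth, compactly supported density $f$ with tail mass at least $U_j(u)-\eta/2$. Its first $2j+1$ moments are arbitrarily close to Gaussian.

Let $h$ be a fixed smooth nonnegative bump function times a polynomial of degree at most $2j+1$. The map from the coefficients of this polynomial to $(\int z^rh\varphi)_{0\le r\le2j+1}$ is given by a positive definite matrix. If the moment errors of $f$ are small enough, we can therefore choose $|h|\le1/2$ so that
$$a=(1-\eta/2)f/\varphi+(\eta/2)(1+h)$$
matches the moments of orders $0,\dots,2j+1$ exactly. This function has all the required properties. ∎

**Proof of Lemma 4.4.** Take independent examples $(X_i,Y_i)$ for $i\le q$. Given them, the vector $(\langle v,X_i\rangle)_{i\le q}$ is Gaussian with covariance $I+\Delta=(\langle X_i,X_k\rangle/d)_{i,k}$. Let $\|\Delta\|$ be the largest absolute entry of $\Delta$. By near orthogonality, every fixed $L^p$ norm of $\|\Delta\|$ is at most $d^{-1/2+o(1)}$.

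Put $\Gamma(z)=\prod_{i\le q}g(z_i)$. For $r\in[0,1]$, let $\psi(r)=\mathbb E\,\Gamma(Z_r)$, where $Z_r\sim N(0,I+r\Delta)$. By Fubini's theorem,
$$\mathbb E_v\big(\mathbb E_P[F\,g(\langle v,X\rangle)]\big)^q=\mathbb E\Big[\psi(1)\prod_{i\le q}F(X_i,Y_i)\Big].\tag{7}$$

(a) Gaussian integration by parts gives
$$\psi^{(l)}(r)=\mathbb E\Big[\Big(\tfrac12\sum_{i,k}\Delta_{ik}\partial_i\partial_k\Big)^l\Gamma\Big](Z_r).$$
At $r=0$, each term is a multiple of $\prod_i\mathbb Eg^{(l_i)}(G)$, where $\sum_il_i=2l$. If $l<q(j+1)$, then some $l_i\le2j+1$. For that index,
$$\mathbb Eg^{(l_i)}(G)=\mathbb E[g(G)He_{l_i}(G)]=0.$$
So all derivatives of $\psi$ of order below $q(j+1)$ vanish at 0. Since the derivatives of $g$ are bounded, Taylor's theorem gives $|\psi(1)|\le C\|\Delta\|^{q(j+1)}$. Cauchy–Schwarz in (7) finishes the proof.

(b) Take $q=2$. As $\Delta\to0$, the law $N(0,I+\Delta)$ tends to $N(0,I)$ in total variation. So $\psi(1)$ is bounded and tends to 0 in probability. Apply (7). ∎

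**Proof of Theorem 4.2.** The indicator of a halfspace is a pointwise limit of indicators of balls. By dominated convergence, either validity assumption gives coverage on all halfspaces of mass strictly greater than $\delta$. We use only this property, which is affine invariant. So we may assume that the bounds in Definition 2.3(2) hold for $X$ itself.

*Step 1: constructing the alternatives.* Fix a small $\eta>0$. By Lemma 2.6, there is a finite set of parameters $u\in(0,1)$ whose intervals $[L_j(u),U_j(u)]$ approximate every such interval to within $\eta$ at both endpoints. Fix the functions $a,b$ of Lemma 4.3 for each of these parameters. They do not depend on $d$, and they all take values in $[c_0,1/c_0]$ for some $c_0>0$.

Let $w_0$ be any selection with $\mathbb E_Pw_0\ge\delta$. It may depend on $d$, and every $o(1)$ below is uniform in it. Put $\lambda=4\eta/(1-\delta)$. By (4), $w_1=(1-\lambda)w_0+\lambda$ is a selection, and its mean is at least $\delta+4\eta$.

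For one of our parameters $u$, the values of $w_1$ lie in $[\bar b-2\eta,\bar a+2\eta]$. So there is a function $\theta(x,y)\in[0,1]$ such that
$$w:=\theta\bar a+(1-\theta)\bar b\quad\text{satisfies}\quad|w-w_1|\le2\eta .$$
In particular, $\mathbb E_Pw\ge\delta+2\eta$. For $v\sim N(0,I/d)$, define
$$\rho_v=\theta\,a(\langle v,x\rangle)+(1-\theta)\,b(\langle v,x\rangle),\qquad dP_v=\frac{\rho_v}{\mathbb E_P\rho_v}\,dP,\qquad H_v=\{\langle v,x\rangle\ge t_u\}.$$
Then $c_0^2\le dP_v/dP\le c_0^{-2}$.

Apply Lemma 4.4(b) to the four functions $a-1$, $b-1$, $a\mathbf 1_{[t_u,\infty)}-\bar a$ and $b\mathbf 1_{[t_u,\infty)}-\bar b$. With probability $1-o(1)$ over $v$, we get $\mathbb E_P\rho_v=1+o(1)$ and
$$P_v(H_v)=\mathbb E_Pw+o(1),\qquad\mathbb E_{P_v}[m\mathbf 1_{H_v}]=\mathbb E_P[wm]+o(1).\tag{8}$$

*Step 2: the queries do not detect the change.* Fix a query $\phi$, and put $F_1=(\phi-\mathbb E_P\phi)\theta$ and $F_2=(\phi-\mathbb E_P\phi)(1-\theta)$. Then
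$$\mathbb E_{P_v}\phi-\mathbb E_P\phi=\frac{\mathbb E_P[F_1\,(a-1)(\langle v,X\rangle)]+\mathbb E_P[F_2\,(b-1)(\langle v,X\rangle)]}{\mathbb E_P\rho_v}.$$
For $p=\mathbb E_{P_v}\phi$, the density bound gives $p(1-p)\ge c_0^4\,\mathrm{Var}_P\phi\ge c_0^4\|F_i\|_2^2$.

So $\mathbb E_P\phi$ is a legal answer under $P_v$ unless the term with some $F_i$ exceeds $c_0^3\|F_i\|_2/(2\sqrt n)$ in absolute value. By Lemma 4.4(a) and Markov's inequality, this has probability at most
$$d^{-q(j+1-\kappa)/2+o(1)}$$
over $v$. Since $q$ is an arbitrary even constant, this probability is $d^{-\omega(1)}$, uniformly in $\phi$.

Under $P_v$, use the oracle that answers $\mathbb E_P\phi$ whenever this is legal, and answers exactly otherwise. Fix the test pair and the internal randomness. The run with exact answers under $P$ makes $d^{O(1)}$ queries, none of which depends on $v$. With probability $1-o(1)$ over $v$, the run under $P_v$ is therefore identical to it.

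Now average over the test pair and the internal randomness, using $dP_v/dP\le c_0^{-2}$. By Markov's inequality, with probability $1-o(1)$ over $v$,
$$\Pr\nolimits_{P_v}\{Y\notin\hat C(X),\ X\in H_v\}=\mathbb E_{P_v}[m\mathbf 1_{H_v}]+o(1).\tag{9}$$

*Step 3: applying validity.* Choose $v\ne0$ satisfying (8) and (9). For large $d$, we have $P_v(H_v)>\delta$. Validity under $P_v$ then gives $\mathbb E_P[w(m-\alpha)]\le o(1)$.

Since $|w-w_0|\le\lambda+2\eta$ and $w_0$ was arbitrary,
$$R_j(m)\le\alpha+(\lambda+2\eta)/\delta+o(1).$$
Letting $\eta\to0$ proves the first claim. The length bounds follow from Definition 2.5 and Lemma A.2(a) and (b). ∎

## E Concentration Tools

**Fact E.1 (Rogozin, 1961).** Suppose each of $r$ independent variables puts mass at most $1-c$ on every closed interval of length $\ell$. Then their sum puts mass $O(1/\sqrt{cr})$ on every such interval.

**Fact E.2 (VC Inequality).** For a class of VC dimension $V$, with probability at least $1-\beta$, all empirical frequencies in an i.i.d. sample of size $n$ are within $O(\sqrt{(V+\log(1/\beta))/n})$ of their probabilities.

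**Fact E.3 (Matrix Bernstein; Tropp, 2012).** Let $A_1,\dots,A_n$ be independent positive semidefinite matrices of dimension at most $D$, with $\|A_i\|\le R$ and $\|\mathbb EA_i\|\le1$ in operator norm. For $\epsilon\in(0,1]$,
$$\Pr\Big\{\Big\|\sum_i(A_i-\mathbb EA_i)\Big\|\ge\epsilon n\Big\}\le2D\,e^{-\epsilon^2n/(3R)}.$$

**Fact E.4 (Polynomial Moments).** Polynomials $p$ of total degree at most $k$ satisfy $\|p\|_q\le C_{k,q}\|p\|_2$, with constants independent of $d$. This holds under regular products (Mossel et al., 2010, Section 3) and under log-concave laws (Carbery and Wright, 2001).

**Corollary E.5.** Regular products and full-dimensional log-concave laws are nearly orthogonal.

*Proof.* Normalize to mean zero and identity covariance, so that $\mathbb E\langle X,X'\rangle^2=d$. For regular products, $\mathrm{Var}|X|^2=O(d)$ by independence. Isotropic log-concave laws have Poincaré constant $d^{o(1)}$ (Chen, 2021), which gives $\mathrm{Var}|X|^2\le d^{1+o(1)}$. Now apply Fact E.4 to the quadratics $|X|^2-d$ and $\langle X,X'\rangle$ under the law of $(X,X')$. ∎
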